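# One probe of the wave-equation Hessian: the best trial function and its accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how accurately the normal equation $Hu=b$ of wave-based imaging can be solved if the Hessian $H$ may be applied only once. The Hessian is modeled as a well-conditioned pseudodifferential operator at frequency $N$, with a symbol of smoothness $s$. Probing with the migrated image $b$ gives the error $N^{-\min(s,1)}$. A trial function chosen independently of $b$, random or not, cannot improve on $N^{-s/2}$. For $s>1$ both choices are suboptimal, and the best trial function is the migrated image plus a faint halo of wave packets. Its error is $N^{-s^2/(2s-1)}$ for a deterministic halo. It is smaller by an explicit power of $N$ when the packets are placed at random. Matching lower bounds show that all the exponents achieved are optimal.

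## 1 Introduction

### 1.1 Problem setup: a single application of the Hessian

Linearized seismic inversion leads to the equation $Hu=b$, where $H$ is the Hessian of the least-squares misfit and $b$ is the migrated image. Each application of $H$ costs a full modeling and migration. Probing methods therefore apply $H$ to one or a few trial functions $y$, fit a pseudodifferential operator to the pairs $(y,Hy)$, and use the fit to correct $b$.

Demanet, Létourneau, Boumal, Calandra, Chiu and Snelson [1] compare two kinds of trial functions. Their method K1 uses $y=b$. Their method R$m$ uses $m$ random trial functions, drawn without reference to $b$. The random fits generalize better to other images. On the migrated image itself, however, no R$m$ did significantly better than K1, which the authors describe as puzzling.

Recovering an operator and solving one equation are different tasks. We study the second: *if $H$ can be applied once, and only $H^{-1}b$ is wanted, what should $y$ be?*

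### 1.2 Symbols of limited smoothness

We work in $L^2(\mathbb R^d)$, $d\ge1$, at wavenumbers of size $N\gg1$. As in [1, 2], operators are expanded in elementary operators with symbols
$$e^{i(\lambda\cdot x+q\cdot k/N)} .$$
Let $\mathcal B(L)$ consist of the bounded operators that involve only $|(\lambda,q)|\le L$. That is, the Fourier transform of the symbol, as a function of $(x,k/N)$, is supported in this ball. For $s>0$ define
$$\mathcal H_s=\{H=H^*:\ I\le H\le 3I,\ \ \operatorname{dist}(H,\mathcal B(L))\le L^{-s}\ \text{ for all } L\ge1\},$$
where the distance is taken in operator norm.

This class models the Hessian on one frequency band, normalized to order zero, under the assumption of good conditioning made in [1, §1.4]. The parameter $s$ is the rate of convergence of the symbol expansion. For example, the class contains the operators that are diagonal in Gaussian wave packets, with a real multiplier close to 2 in $C^s$.

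A *rule* chooses $y$ from $b$, observes $Hy$, and returns a vector $u$. A *randomized rule* may also use a random seed. Rules are measurable, may depend on $N,d,s$, and are otherwise unrestricted. The *error* of a rule is
$$\sup_{\|b\|=1}\ \sup_{H\in\mathcal H_s}\ \mathbb E\,\|u-H^{-1}b\| .$$

### 1.3 Fitting via a perturbed migrated image

Here is a heuristic account of the method. Suppose $\hat H\in\mathcal H_s$ reproduces the observation, so that $E=H-\hat H$ satisfies $Ey=0$. Then
$$\hat H^{-1}b-H^{-1}b=H^{-1}\big(\hat H^{-1}Eb+[E,\hat H^{-1}]\,b\big).\tag{1}$$
The choice $y=b$ removes the first term. The commutator is about $1/N$ times the gradient of the symbol of $E$, on the part of phase space occupied by $b$. A reflector occupies a thin set, so it reveals nothing about the transverse part of this gradient.

To measure the gradient, we add wave packets of relative amplitude $\tau$ at a distance of $\ell$ packet widths from $b$. Put $\Lambda=\sqrt N$. Interpolation between the packets determines the symbol to within $\beta=(\ell/\Lambda)^s$, and reduces the commutator to $\beta/(\ell\Lambda)$. The price is that $Eb$ is now of size $\tau\beta$.

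We cannot take $\tau$ arbitrarily small. The vector $Hb$ leaks an amount $(\ell\Lambda)^{-s}$ to distance $\ell$, and the signal $\tau\beta$ must stand out from this leakage. A randomly placed packet, which has $\ell^{2d}$ cells to choose from, typically meets only a fraction $\ell^{-d}$ of the leaked amplitude. Balancing the two terms of (1) gives
$$\ell^{\,2s+\kappa-1}\asymp\Lambda,\qquad \kappa=\begin{cases}0&\text{(deterministic packets)},\\ d&\text{(random packets)}.\end{cases}\tag{2}$$
The proof has to handle an arbitrary $b$, which may leave no empty room for the packets.

### 1.4 Previous work

Fitting a correction from the migrated and remigrated images goes back to Claerbout and Nichols [3]. It was developed by Guitton [4], Symes [5], Nammour and Symes [6], and Herrmann, Moghaddam and Stolk [7]. The observation that such methods work because pseudodifferential operators nearly commute belongs to this literature, notably [5, 6]. The upper bound in Theorem 2(a) below is a quantitative form of it.

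The theory of probing concerns recovery of the operator. Chiu and Demanet [2] show that one random vector of length $n$ determines about $n/\log^2 n$ coefficients. With $n=N^d$, this count suggests the accuracy $N^{-s/2}$. Pfander and Walnut [8] identify operators with band-limited symbols from one input. More recent work on structured recovery and approximation includes [9, 10, 11], and [12] for seismic Hessians.

Lower bounds for solving linear systems from matrix-vector products are due to Nemirovsky [13] and, recently, Dereziński, Epperly and Meyer [14]. They concern classes defined by spectral conditions, where one product achieves very little.

We are not aware of an earlier optimal rate for the present problem, or of a trial function shown to beat both standard choices. Adding a weak known signal to data is familiar in communications as a superimposed pilot [15]. Our lower bounds follow the usual pattern of indistinguishable inputs, with Le Cam's testing argument in the randomized case.

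## 2 Main results

### 2.1 The optimal trial function

For $s>1$ set
$$\gamma_\kappa=\frac s2+\frac{s+\kappa}{2(2s+\kappa-1)},\qquad\text{so that}\quad\gamma_0=\frac{s^2}{2s-1}.$$

**Theorem 1.** *As $N\to\infty$, the least possible error of a rule is as follows.*

1. *If $s>1$, it is $N^{-\gamma_0+o(1)}$ for deterministic rules and $N^{-\gamma_d+o(1)}$ for randomized rules. Both rates are attained by trial functions with $\|y-b\|\le N^{-1/2}\|b\|$.*
2. *If $0<s\le1$, it is $N^{-s+o(1)}$ for both kinds of rules, and it is attained by $y=b$.*

For every $s>1$ we have $\gamma_d>\gamma_0>\max(1,s/2)$. Randomization therefore gains a power of $N$, even though the halo is tiny.

### 2.2 Comparison with Krylov and random probing

**Theorem 2.** *Let $s>0$.*

*(a) If $H,\hat H\in\mathcal H_s$, $P=\hat H^{-1}$ and $\|b\|=1$, then*
$$\|Pb-H^{-1}b\|\le\|PHb-b\|+C N^{-\min(s,1)}(\log N)^{s+2}.$$
*The least error of a rule with $y=b$ is $N^{-\min(s,1)+o(1)}$.*

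*(b) Suppose a randomized rule applies $H$ to $m$ trial functions, chosen in advance and independently of $b$. Its output may depend on $b$. Then, for large $N$, its error is at least $c\,(mN^d)^{-s/(2d)}$.*

*The constants $C,c>0$ depend only on $d$ and $s$.*

The term $\|PHb-b\|$ is the residual that K1 minimizes. By (b), no fixed number of random trial functions can match K1 when $s<2$. When $s\le1$, it takes $N^{d-o(1)}$ of them, about as many as there are grid points. This worst-case statement offers an explanation of the puzzle in [1].

The table gives the exponent $\gamma$ in the error $N^{-\gamma}$, for $d=2$ and one application of $H$.

| $s$ | $y$ independent of $b$ | $y=b$ | best deterministic | best randomized |
|---|---|---|---|---|
| $1$ | $\le1/2$ | $1$ | $1$ | $1$ |
| $2$ | $\le1$ | $1$ | $4/3$ | $7/5$ |
| $3$ | $\le3/2$ | $1$ | $9/5$ | $13/7$ |

## 3 Theory

Throughout, $\|b\|=1$ and $\Lambda=\sqrt N$ is large. Constants in $\lesssim$ depend only on $d$, $s$, and auxiliary fixed parameters such as $\varepsilon$ below.

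### 3.1 Phase-space calculus

Dilate $x$ by $\Lambda$, so that wave packets have unit width in $z=(x,k)\in\mathbb R^{2d}$. Let $\pi(z)$ be the Weyl shift, and put $\alpha_z(A)=\pi(z)A\pi(z)^*$. The space $\mathcal B(\Lambda t)$ becomes the space $\mathcal B_t$ of bounded operators whose Weyl symbol has spectrum in the ball of radius $t$. These are superpositions of shifts $\pi(z)$ with $|z|\le t$, and $\mathcal B_t\mathcal B_{t'}\subset\mathcal B_{t+t'}$.

Let $g_z=\pi(z)g$, where $g$ is the normalized standard Gaussian, and let $Vf(z)=\langle f,g_z\rangle$. We normalize the measure on phase space so that $V$ is an isometry. Recall from [16, Ch. 1–2] that $|\langle g_z,g_w\rangle|=e^{-|z-w|^2/4}$, and that $Vf$ is a Gaussian times an entire function. The mean value inequality then gives
$$|Vf(\zeta)|\lesssim\|1_{B(\zeta,1)}Vf\|.\tag{3}$$

Fix a real even Schwartz function $\Phi$ with $\hat\Phi=1$ on the unit ball and $\hat\Phi=0$ outside its double. Put
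$$S_tA=\int\alpha_z(A)\,t^{2d}\Phi(tz)\,dz .$$
The maps $S_t$ are uniformly bounded, fix $\mathcal B_t$, and take values in $\mathcal B_{2t}$. Hence $\|A-S_tA\|\lesssim\operatorname{dist}(A,\mathcal B_t)$. The higher moments of $\Phi$ vanish, so Taylor's formula gives
$$\operatorname{dist}(A,\mathcal B_t)\lesssim_r t^{-r}\|\nabla^rA\|.\tag{4}$$
Here $\nabla^rA$ denotes the $r$-fold commutators of $A$ with the position and momentum operators.

Let $t$ run over the powers of two that are at least $1/\Lambda$. Set $A_t=S_tA$ for the first of them, and $A_t=S_tA-S_{t/2}A$ for the others. Then $A_t\in\mathcal B_{2t}$, and
$$\|H_t\|\lesssim(\Lambda t)^{-s}\qquad(H\in\mathcal H_s).$$

The inverse $P$ of an element $H\in\mathcal H_s$ satisfies nearly the same bound:
$$\|P_t\|+\|P-S_tP\|\lesssim(\Lambda t)^{-s}\log^s\Lambda\qquad(t\le2\Lambda^2).\tag{5}$$
To see this, truncate $P=\frac12\sum_j(I-H/2)^j$ after $J\asymp\log\Lambda$ terms, with error at most $\Lambda^{-3s}$. If $\Lambda t/J$ is large, replace $H$ by an approximation in $\mathcal B_{t/J}$. The result lies in $\mathcal B_t$, and the additional error is $O((J/\Lambda t)^s)$. If $\Lambda t/J$ is bounded, (5) is trivial.

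The next lemma collects standard facts in the form we need.

**Lemma 1.**

*(a) If $A\in\mathcal B_t$, and $U'$ contains the $(t+1)$-neighborhood of $U$, then*
$$\|1_UVAf\|\le\|A\|\,\|1_{U'}Vf\|.$$

*(b) If $A\in\mathcal B_t$ with $t\le2$, then $A=V^*aV$. The function $a$ depends linearly on $A$, has spectrum in the ball of radius $t$, and obeys $\|a\|_\infty\lesssim\|A\|$.*

*(c) If $A\in\mathcal B_{2t}$, $A'\in\mathcal B_{2t'}$ and $tt'\le1$, then*
$$[A,A']=\iint\mu(z,w)\,\alpha_w(A')\,\alpha_z(A)\,dz\,dw,\qquad\iint|\mu(z,w)|\,(1+t|z|)^s\,dz\,dw\lesssim tt'.$$
*In particular, $\|[A,A']\|\lesssim\min(1,tt')\|A\|\|A'\|$ for all $t,t'$.*

*Proof.* For (a) and (c) we may assume that the operators have the form $\int c(z)\pi(z)\,dz$ with $c\in C_c^\infty$. Indeed, multiplying a band-limited symbol by a slowly varying band-limited cutoff gives such operators. They converge boundedly and strongly to the original one, and their spectra are larger by an arbitrarily small amount.

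(a) By Moyal's identity, $f\otimes\bar h\mapsto\langle f,\pi(\cdot)h\rangle$ extends to a unitary map onto $L^2(\mathbb R^{2d})$. It carries $A\otimes I$ to an operator $\tilde A$ with $\|\tilde A\|=\|A\|$ and $VA=\tilde AV$. For $A=\pi(z)$, the operator $\tilde A$ is translation by $z$ times a phase. Thus $\tilde A$ moves supports by at most $t$ when $A\in\mathcal B_t$.

(b) The function $\langle Ag_z,g_z\rangle$ is bounded by $\|A\|$. It is the Weyl symbol of $A$ convolved with the Gaussian whose Fourier transform is $e^{-|\nu|^2/4}$. The Weyl symbol of $V^*aV$ is $a$ convolved with the same Gaussian. So $a$ is obtained from $\langle Ag_z,g_z\rangle$ by the fixed multiplier $e^{|\nu|^2/2}\hat\Phi(\nu/2)$.

(c) With $\{\cdot,\cdot\}$ the symplectic form,
$$[\pi(p),\pi(p')]=(e^{i\{p,p'\}}-1)\,\pi(p')\pi(p),\qquad\alpha_z(\pi(p))=e^{i\{z,p\}}\pi(p).$$
Multiply $e^{i\{p,p'\}}-1$ by smooth cutoffs at scales $t$ and $t'$, and let $\mu$ be the symplectic Fourier transform of the product. In the variables $(p/t,p'/t')$, the product has fixed compact support and all its derivatives are $O(tt')$. This gives the bound on $\mu$. ∎

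### 3.2 Probing with the migrated image

*Proof of the upper bound in Theorem 2(a).* We have
$$H(Pb-H^{-1}b)=(PHb-b)+[H,P]b.$$
Truncate the dyadic expansions of $H$ and $P$ at $t\asymp\Lambda^2$. This costs $O(\Lambda^{-3s}\log^s\Lambda)$. Each of the $O(\log^2\Lambda)$ remaining commutators is bounded by a constant times
$$\min(1,tt')\,(\Lambda^2tt')^{-s}\log^s\Lambda\le\Lambda^{-2\min(s,1)}\log^s\Lambda,$$
because $\Lambda^2tt'\ge1$. This proves the inequality. For the rule, choose any $\hat H\in\mathcal H_s$ with $\hat Hb=Hb$. Then $PHb=b$. ∎

This also gives the upper bound in Theorem 1(2).

### 3.3 A weight that controls the error

In Sections 3.3–3.5 we assume $s>1$. Fix $\kappa\in\{0,d\}$, let $\ell$ be a power of two satisfying (2), and put $\beta=(\ell/\Lambda)^s$. The target accuracy is
$$\frac{\beta}{\ell\Lambda}\asymp N^{-\gamma_\kappa}.$$
Write $A^\flat=S_{1/\ell}A$ and $A^\sharp=A-A^\flat$.

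Let $E=H-\hat H$ be any difference of two elements of $\mathcal H_s$. Then $\|E^\sharp\|\lesssim\beta$. By Lemma 1(b), $E^\flat=V^*eV$ with $\|e\|_\infty\lesssim1$. Define
$$\omega(z)=\sup_w\,(\beta+|e(w)|)\,(1+|w-z|/\ell)^{-s}.$$
This weight satisfies
$$\beta+|e|\le\omega\lesssim1,\qquad\omega(z+w)\le(1+|w|/\ell)^s\omega(z),\qquad|\nabla e|\lesssim\omega/\ell.\tag{6}$$
The last bound holds because $e$ is reproduced by convolution with a Schwartz kernel of width $\ell$.

Fix a finite set $Y\subset(0,1)^{2d}$ on which no nonzero polynomial of degree at most $\lfloor s\rfloor$ vanishes identically. Tile phase space by cubes $Q$ of side $\ell$, and place a scaled copy of $Y$ in each. We call the resulting points $z_i$ *sites*.

**Lemma 2.** *With $P=\hat H^{-1}$, for every $f\in L^2$,*
$$\|Ef\|\lesssim\|\omega Vf\|,\qquad\|[E,P]f\|\lesssim\frac{\log^{s+1}\Lambda}{\ell\Lambda}\,\|\omega Vf\|.$$
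*Moreover, for each cube $Q$,*
$$\sup_Q\omega\lesssim\max_{z_i\in Q}|e(z_i)|+\beta\log\Lambda.\tag{7}$$

*Proof.* The first bound follows from $\|Ef\|\le\|eVf\|+C\beta\|f\|$.

For the commutator, truncate $P$ at $t'\asymp\Lambda^2$. By (5), the remainder contributes $O(\Lambda^{-3s}\log^s\Lambda)\|f\|$. This is admissible because $\Lambda^{-3s}\le\beta/(\ell\Lambda)$ and $\omega\ge\beta$. Since $s>1$,
$$\sum_{t'}t'\|P_{t'}\|\lesssim\Lambda^{-1}\log^s\Lambda,\qquad\sum_{t>1/\ell}t\|E_t\|\lesssim\beta/\ell .$$
Lemma 1(c) therefore gives the required bound for $\sum_{t'}[E^\sharp,P_{t'}]$.

Next, (6) gives
$$\|\alpha_z(E^\flat)f\|\le\|e(\cdot-z)Vf\|\le(1+|z|/\ell)^s\|\omega Vf\|.$$
For $t'\le\ell$, Lemma 1(c) then yields
$$\|[E^\flat,P_{t'}]f\|\lesssim(t'/\ell)\,\|P_{t'}\|\,\|\omega Vf\|,$$
and these terms have an admissible sum.

For $t'>\ell$, apply Lemma 1(a) on cubes of side $t'$. On the enlarged cubes, $\omega$ varies by a factor $O((t'/\ell)^s)$. Hence
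$$\|E^\flat P_{t'}f\|+\|P_{t'}E^\flat f\|\lesssim(t'/\ell)^s\|P_{t'}\|\,\|\omega Vf\|\lesssim(\ell\Lambda)^{-s}\log^s\Lambda\,\|\omega Vf\|.$$
There are $O(\log\Lambda)$ such terms. This proves the commutator bound.

For (7), write $e=\sum_{t\le1/\ell}e_t$, where $e_t$ corresponds to $E_t$ under Lemma 1(b). Bernstein's inequality gives $\|\nabla^je_t\|_\infty\lesssim t^j(\Lambda t)^{-s}$. Let $r=\lfloor s\rfloor$, fix $z\in Q$, and put $h=\ell+|w-z|$.

At $w$, the function $e_t$ differs from its Taylor polynomial of degree $r$ about $z$ by $O((\Lambda t)^{-s}(th)^{r+1})$ if $th\le1$, and by $O((\Lambda t)^{-s}(th)^r)$ otherwise. Both quantities are $O((h/\Lambda)^s)$. So the Taylor polynomial $p$ of $e$ satisfies
$$|e(w)-p(w)|\lesssim(h/\ell)^s\,\beta\log\Lambda.$$
In particular, the values of $p$ at the sites of $Q$ are bounded by a constant times the right side of (7). By the choice of $Y$, $|p(w)|$ is bounded by a constant times $(h/\ell)^r$ times that right side. Now (7) follows from the definition of $\omega$. ∎

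### 3.4 Construction of the trial function

Fix a small $\varepsilon>0$, and set
$$R=\Lambda^\varepsilon,\qquad\rho=\ell/R^2,\qquad\theta=\ell^{-2s},\qquad\tau=R\,\theta\rho^{-\kappa}\asymp\frac{R^{1+2\kappa}}{\ell\Lambda}.$$
We take $\varepsilon$ so small that $\rho\ge\sqrt\ell$ and $\tau=o(1/\Lambda)$. Choose an integer $J$, independent of $\Lambda$, with $R^J\theta\ge1$. For large $\Lambda$, the balls $B(z_i,(J+2)\rho)$ lie in their cubes and are at mutual distance $\gtrsim\ell$.

For a site $z_i\in Q$, put
$$m_i=\|1_QVb\|>0,\qquad f_i(j)=\|1_{B(z_i,j\rho)}Vb\|.$$
Then $\sum_im_i^2=|Y|$. Call the site *bright* if $f_i(2)>\theta m_i$, and *dark* otherwise. At a bright site the image itself serves as the probe. At a dark site we add a packet.

**Bright sites.** There is $j\in[2,J+1]$ with $f_i(j+1)\le Rf_i(j)$, since otherwise $f_i(J+2)>m_i$. For the first such $j$, put
$$U_i=B(z_i,j\rho),\qquad U_i'=B(z_i,(j+1)\rho),\qquad f_i=f_i(j).$$

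**Dark sites.** Put $U_i=B(z_i,\rho)$, $U_i'=B(z_i,2\rho)$, and
$$G_i(\zeta)=\int_{U_i'}|Vb(w)|\,e^{-|w-\zeta|^2/4}\,dw .$$
The $L^2$ and $L^\infty$ norms of $G_i$ are both $O(\theta m_i)$. If $\kappa=0$, let $\zeta_i=z_i$. If $\kappa=d$, draw $\zeta_i$ uniformly from the half of $U_i$, by volume, on which $G_i$ is smallest. In both cases,
$$G_i(\zeta_i)\lesssim\theta\rho^{-\kappa}m_i=\tau m_i/R,\qquad\mathbb E|Vf(\zeta_i)|^2\lesssim\rho^{-2\kappa}\|1_{U_i}Vf\|^2\tag{8}$$
for every fixed $f$. For $\kappa=0$ the second bound is (3). For $\kappa=d$ the first is Chebyshev's inequality.

The trial function is
$$y=b+\eta,\qquad\eta=\tau\sum_{i\ \rm dark}m_i\,g_{\zeta_i}.$$
By (3) and duality, $\|\eta\|\lesssim\tau$. In particular $\|\eta\|\le N^{-1/2}$ for large $N$.

To specify the fit, define one functional per site:
$$\mathcal L_if=\frac{m_i}{f_i^2}\int_{U_i}Vf\,\overline{Vb}\quad\text{(bright)},\qquad\mathcal L_if=\tau^{-1}Vf(\zeta_i)\quad\text{(dark)}.$$
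As a map from $L^2$ to square-summable sequences, $\mathcal L=(\mathcal L_i)$ has norm $O(\theta^{-1}+\tau^{-1})=O(R/\tau)$. Put
$$\Psi(A)=\|\mathcal LA^\sharp y\|.$$

**The rule.** Among all $\hat H\in\mathcal H_s$ with $\hat Hy=Hy$, choose one that minimizes the convex function $\Psi$ to within $\beta$. Return $u=\hat H^{-1}b$.

The choice can be made measurably, because $\mathcal H_s$ is compact and metrizable in the weak operator topology and $\Psi$ is lower semicontinuous. The penalty keeps the rough part of $\hat H$ from aligning with the random packets.

### 3.5 Accuracy of the fit

**Lemma 3.** *For each fixed $H\in\mathcal H_s$, $\ (\mathbb E\,\Psi(H)^2)^{1/2}\lesssim R^{2s}\beta$.*

*Proof.* The halo contributes
$$\|\mathcal LH^\sharp\eta\|\lesssim(R/\tau)\,\beta\tau=R\beta.$$
For $b$, split $H^\sharp=H'+H''$ with $H''=H-S_{\rho/4}H$. Then $H'\in\mathcal B_{\rho/2}$, and
$$\|H'\|\lesssim\beta,\qquad\|H''\|\lesssim(\Lambda\rho)^{-s}=R^{2s}\theta\beta.$$
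By Lemma 1(a),
$$\|1_{U_i}VH^\sharp b\|\lesssim\beta\|1_{U_i'}Vb\|+\|1_{U_i}VH''b\|.$$
At a bright site, use $\|1_{U_i'}Vb\|\le Rf_i$ and $m_i/f_i\le1/\theta$. At a dark site, use (8) and $\|1_{U_i'}Vb\|\le\theta m_i$. Either way,
$$(\mathbb E|\mathcal L_iH^\sharp b|^2)^{1/2}\lesssim R\beta m_i+\theta^{-1}\|1_{U_i}VH''b\|.$$
The $U_i$ are disjoint, so summing the squares proves the lemma. ∎

**Lemma 4.** *For every outcome of the $\zeta_i$, and every $E$ as in Section 3.3,*
$$\mathcal L_iE^\flat y=m_i\,e(z_i)+O\big(R^{-1}m_i\,\omega(z_i)\big)+n_i,\qquad\sum_i|n_i|^2\lesssim\beta^2.$$

*Proof.* The kernel of $VV^*$ has modulus $e^{-|z-w|^2/4}$, and $|\langle E^\flat g_w,g_z\rangle|\lesssim e^{-|z-w|^2/8}$. By Schur's test, the parts of these kernels with $|z-w|\ge\rho$ have norm $O(\Lambda^{-M})$ for every $M$. This remains true when either variable is restricted to the separated set $\{\zeta_i\}$. Since $e$ is bounded and $1/\theta$, $1/\tau$ are at most powers of $\Lambda$, all interactions at distance at least $\rho$ can be placed in $(n_i)$. We omit them below.

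By (6), on $U_i'$ we have
$$|e|\lesssim\omega(z_i),\qquad|e-e(z_i)|\lesssim R^{-2}\omega(z_i).$$

At a bright site the halo does not contribute, and $\mathcal L_ib=m_i$. Therefore
$$|\mathcal L_iE^\flat b-m_ie(z_i)|=|\mathcal L_iV^*((e-e(z_i))Vb)|\lesssim\frac{m_i}{f_i}\,R^{-2}\omega(z_i)\,\|1_{U_i'}Vb\|\le R^{-1}m_i\omega(z_i).$$

At a dark site, only the packet $g_{\zeta_i}$ of the halo contributes. It gives
$$m_i\langle E^\flat g_{\zeta_i},g_{\zeta_i}\rangle=m_i\big(e(z_i)+O(R^{-2}\omega(z_i))\big),$$
because the inner product is a Gaussian average of $e$ about $\zeta_i$. The image $b$ contributes $O(\tau^{-1}\omega(z_i)G_i(\zeta_i))$, which is $O(R^{-1}m_i\omega(z_i))$ by (8). ∎

*Proof of the upper bounds in Theorem 1(1).* Let $\hat H$ be given by the rule, let $E=H-\hat H$, and put
$$\Omega=\Big(\sum_im_i^2\,\omega(z_i)^2\Big)^{1/2}<\infty.$$
The true $H$ is a competitor in the minimization, and $E^\flat y=-E^\sharp y$. Hence
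$$\|\mathcal LE^\flat y\|\le\Psi(H)+\Psi(\hat H)\le2\Psi(H)+\beta .$$
The sites of one cube share the same $m_i$. So (7) and Lemma 4 give
$$\Omega\lesssim\Psi(H)+\beta\log\Lambda+R^{-1}\Omega.$$
For large $\Lambda$ the last term can be absorbed. Lemma 3 then yields $\mathbb E\,\Omega\lesssim R^{2s}\beta$.

By (6), $\|\omega Vb\|\lesssim\Omega$. By (6) and the Gaussian decay of the separated packets, $\|\omega V\eta\|\lesssim\tau\Omega$. Insert $Eb=-E\eta$ in (1) and apply Lemma 2:
$$\mathbb E\|u-H^{-1}b\|\lesssim\Big(\tau+\frac{\log^{s+1}\Lambda}{\ell\Lambda}\Big)\mathbb E\,\Omega\lesssim R^{2s+2d+1}\,\frac{\beta}{\ell\Lambda}.$$
Since $\varepsilon$ is arbitrarily small, the upper bounds follow. ∎

When $\kappa=0$, Lemma 3 bounds $\Psi$ on all of $\mathcal H_s$. The penalty is then unnecessary, and any $\hat H\in\mathcal H_s$ that reproduces the observation will do.

### 3.6 Lower bounds

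Define the norm
$$[A]=\max\Big(\|A\|,\ \sup_{t\ge1/\Lambda}(\Lambda t)^s\operatorname{dist}(A,\mathcal B_t)\Big).$$
If $A$ is Hermitian and $[A]\le1$, then $2I+A\in\mathcal H_s$.

Let $a_j$ be the annihilation operators and $\mathcal N=\sum_ja_j^*a_j$. For an integer $\ell\ge1$, let $\mathcal M$ be the span of the Hermite functions with $\mathcal N\le3\ell^2$. Its dimension is $D\asymp\ell^{2d}$. Operators on $\mathcal M$ are extended by zero. We use two kinds of perturbations.

*Rough perturbations.* A product of $r$ ladder operators has norm $O(\ell^r)$ on $\mathcal M$. So any operator $F$ on $\mathcal M$ satisfies $\|\nabla^rF\|\lesssim\ell^r\|F\|$. By (4) with $r>s$,
$$[F]\lesssim(\ell\Lambda)^s\|F\|.\tag{9}$$

*A smooth perturbation.* Let $W=w(\mathcal N/\ell^2)$, where $w\in C_c^\infty(\frac12,2)$ is real and $w(t)=t-1$ near $1$. We have
$$[a_j,f(\mathcal N)]=(f(\mathcal N+1)-f(\mathcal N))\,a_j,$$
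and a similar identity for $a_j^*$. Each further commutator either takes a finite difference and adds a ladder operator, or removes a ladder operator. Both operations gain a factor $1/\ell$. Thus $\|\nabla^rW\|\lesssim\ell^{-r}$. For $\ell\le\Lambda$, (4) gives
$$[\beta W]\lesssim1,\qquad\beta=(\ell/\Lambda)^s.\tag{10}$$

**The hard image.** Suppose $s>1$, and let $\ell$ be large with $\ell\le\Lambda^{1-\varepsilon}$ for a fixed $\varepsilon>0$. Let $b$ be the Hermite function of index $(\ell^2,0,\dots,0)$. It is concentrated near a circle in phase space, and $Wb=0$. The vector $x_1b$ is a combination of the Hermite functions with $\mathcal N=\ell^2\pm1$. Therefore
$$\|x_1b\|\asymp\ell,\qquad\|Wx_1b\|\asymp1/\ell .$$

Take a real $\varphi\in C_c^\infty(\mathbb R)$ with $\varphi(t)=t$ on $[-1,1]$, and define the multiplication operators
$$A_\pm=\big(\tfrac12\pm c_0\varphi(x_1/\Lambda)\big)^{-1}.$$
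By (4), $[A_\pm-2I]\le\frac12$ for a small constant $c_0$. Since $\|x_1^rb\|\lesssim\ell^r$ for all $r$,
$$u_\pm:=A_\pm^{-1}b=\tfrac12b\pm c_0\Lambda^{-1}x_1b+O(\Lambda^{-M})\quad\text{for every }M.\tag{11}$$

Suppose that $H$ and $H+\Delta$ lie in $\mathcal H_s$ and $\Delta y=0$. The two operators then give the same observation, while
$$\|H^{-1}b-(H+\Delta)^{-1}b\|\ge\tfrac13\|\Delta H^{-1}b\|.\tag{12}$$

*Proof of the lower bound in Theorem 2(a), for $s>1$.* Let $y=b$, $H=A_+$, and $\Delta=c\beta W$ with $c$ small. By (11) and (12), the error is $\gtrsim\beta/(\ell\Lambda)$. For $\ell\asymp\Lambda^{1-\varepsilon}$, this is of order $\Lambda^{-2-\varepsilon(s-1)}$, and $\varepsilon$ is arbitrary. ∎

For a general trial function, take $\ell$ as in (2) and put
$$\sigma=(\ell\Lambda)^{-s}\ell^{-\kappa}\asymp\frac\beta{\ell\Lambda}\asymp N^{-\gamma_\kappa}.$$

**Lemma 5.** *For every $y\in L^2$ there is an operator $\Delta=\lambda\beta W+F_0$, with $0\le\lambda\le1$ and $F_0$ Hermitian on $\mathcal M$, such that*
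$$\|F_0\|_{\rm HS}\le2\sigma,\qquad\Delta y=0,\qquad\max_\pm\|\Delta u_\pm\|\gtrsim\sigma .$$

*Proof.* The projection of $y$ on $\mathcal M$ is a multiple of some unit vector $v\in\mathcal M$. It suffices to arrange $\Delta v=0$. Since $u_++u_-=b$, the last assertion follows whenever $\|\Delta b\|\gtrsim\sigma$.

If $|\langle b,v\rangle|\le0.99$, take $\lambda=0$, and let $F_0$ be $\sigma$ times the orthogonal projection onto the line through $b-\langle b,v\rangle v$. Then $\|\Delta b\|\ge\sigma/10$.

Otherwise, let $p=\beta Wv$ and $p_\perp=p-\langle p,v\rangle v$. Note that $\langle p,v\rangle$ is real. Put $\lambda=\min(1,\sigma/\|p\|)$, with $\lambda=1$ if $p=0$, and
$$F_0=-\lambda\big(p_\perp v^*+v\,p_\perp^*+\langle p,v\rangle\,vv^*\big).$$
Then $F_0v=-\lambda p$, so $\Delta v=0$. Also $\|F_0\|_{\rm HS}\le\sqrt2\,\lambda\|p\|\le2\sigma$.

Because $Wb=0$, the vector $p$ is orthogonal to $b$. It follows that
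$$|\langle p,v\rangle|\le0.15\|p\|,\qquad\Delta b=-\lambda\langle b,v\rangle\,p_\perp.$$
If $\|p\|\ge\sigma$, this gives $\|\Delta b\|\ge0.9\,\sigma$. If $\|p\|<\sigma$, then $\lambda=1$, and (11) gives
$$\|\Delta(u_+-u_-)\|\ge\frac{2c_0}\Lambda\big(\beta\|Wx_1b\|-2\sigma\|x_1b\|\big)-O(\Lambda^{-M})\gtrsim\sigma,$$
because $\ell/\Lambda\to0$. ∎

*Proof of the lower bounds in Theorem 1.* There are three cases.

**Deterministic rules, $s>1$.** Take $\kappa=0$. The image $b$ determines $y$. Choose $\Delta$ and the sign from Lemma 5. By (9) and (10), both $A_\pm$ and $A_\pm+c\Delta$ belong to $\mathcal H_s$ for a small constant $c$. By (12), the error is $\gtrsim\sigma$.

**Randomized rules, $s>1$.** Take $\kappa=d$. Let $\xi$ be a standard normal variable. Let $F$ be an independent standard Gaussian vector in the real space of Hermitian operators on $\mathcal M$, with the Hilbert–Schmidt norm. Independently of these and of the seed, choose a uniform sign. Put
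$$H=A_\pm+Z,\qquad Z=c\,(\xi\beta W+\sigma F).$$

The standard bound for Gaussian matrices is $\mathbb E\|F\|^4\lesssim D^2$. So for a large constant $C$, the event
$$\mathcal G_C=\{|\xi|\le C,\ \|F\|\le C\ell^d\}$$
has probability at least $0.99$. Since $\sigma\ell^d=(\ell\Lambda)^{-s}$, (9) and (10) show that $H\in\mathcal H_s$ on $\mathcal G_{C+1}$ when $c$ is small.

Fix the seed, and hence $y$. Take $\Delta$ from Lemma 5. With probability at least $1/2$, the sign is one for which $\|\Delta u_\pm\|\gtrsim\sigma$. Condition on such a sign, and consider the translation
$$T(\xi,F)=\big(\xi+\lambda/4,\ F+F_0/(4\sigma)\big).$$
It adds $c\Delta/4$ to $H$, so it leaves the observation unchanged. It maps $\mathcal G_C$ into $\mathcal G_{C+1}$. Its length is at most $\sqrt5/4$, so it changes the Gaussian law by less than $1/4$ in total variation.

On $\mathcal G_C$, (11) gives
$$\|Zu_\pm\|\lesssim\frac{\beta}{\ell\Lambda}+(\ell\Lambda)^{-s}\lesssim(\ell\Lambda)^{-s}.$$
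Moreover $H^{-1}b=u_\pm-H^{-1}Zu_\pm$ and $\|\Delta\|\lesssim\beta$. Hence
$$\|\Delta H^{-1}b\|\ge\|\Delta u_\pm\|-O\big(\beta(\ell\Lambda)^{-s}\big)=\|\Delta u_\pm\|-O(N^{-s})\gtrsim\sigma,$$
where we used $\gamma_d<s$.

By (12), there is a constant $c'>0$ with the following property: for each point of $\mathcal G_C$, the rule errs by at least $c'\sigma$ either at that point or at its translate. Let $\mathcal A\subset\mathcal G_{C+1}$ be the set where it errs by at least $c'\sigma$. Then
$$0.99\le\mathbb P(\mathcal A)+\mathbb P(T^{-1}\mathcal A)\le2\,\mathbb P(\mathcal A)+\tfrac14 .$$
Average over the sign and the seed. The law of $H$ does not depend on the seed, so some fixed $H\in\mathcal H_s$ has expected error $\gtrsim\sigma$.

**The case $s\le1$.** Take $\ell=1$ and $\delta=\Lambda^{-s}$. Let $b,b'\in\mathcal M$ be orthonormal, and define
$$A_\pm^{-1}=\tfrac12I\pm c_0\delta\,(b'b^*+b\,b'^*),\qquad u_\pm=\tfrac12b\pm c_0\delta b'.$$
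By (9), $[A_\pm-2I]\le\frac12$ for small $c_0$.

Given $y$, choose a unit vector $q\in\operatorname{span}(b,b')$ orthogonal to $y$, and put $\Delta=\delta qq^*$. Since $\|\Delta b\|^2+\|\Delta b'\|^2=\delta^2$, we get $\max_\pm\|\Delta u_\pm\|\gtrsim c_0\delta^2$.

Repeat the preceding argument with $Z=c\delta F$ and the translation $F\mapsto F+qq^*/4$. The correction $\|\Delta\|\,\|Zu_\pm\|$ is now $O(c\delta^2)$, which is harmless for $c\ll c_0$. The error is therefore $\gtrsim\delta^2=N^{-s}$. This also completes the proof of Theorem 2(a). ∎

### 3.7 Trial functions that ignore the image

*Proof of Theorem 2(b).* Choose the least $\ell$ with $D\ge2m$, so that $\ell^{2d}\asymp m$. Draw $b$ uniformly from the unit sphere of $\mathcal M$. With an independent Gaussian $F$ as above, put
$$H=2I+Z,\qquad Z=c\,(\ell\Lambda)^{-s}D^{-1/2}F.$$

Fix the seed. Let $\Pi$ be the projection onto the subspace of $\mathcal M$ orthogonal to all the trial functions. It has rank at least $D/2$, and it is independent of $b$ and $F$. The reflected operator $Z'=Z-2\Pi Z\Pi$ has the same law as $Z$, and gives the same observations. Furthermore,
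$$\mathbb E\|\Pi F\Pi b\|^2=\frac{(\operatorname{rank}\Pi)^2}{D}\ge\frac D4,\qquad\mathbb E\|F\|^4\lesssim D^2.$$
By the Paley–Zygmund and Markov inequalities, with probability bounded below we have both $\|\Pi F\Pi b\|\gtrsim\sqrt D$ and $\|F\|\lesssim\sqrt D$.

On this event, (9) shows that $2I+Z$ and $2I+Z'$ lie in $\mathcal H_s$ when $c$ is small. Their solutions differ in norm by
$$\tfrac12\|\Pi Z\Pi b\|+O(\|Z\|^2)\gtrsim(\ell\Lambda)^{-s}\asymp(mN^d)^{-s/(2d)}.$$
The rule returns the same vector for both, so it errs by at least half this distance on one of them. The symmetry $Z\leftrightarrow Z'$ and an average over the seed finish the proof. ∎

## 4 Conclusion

This paper determines the accuracy available from one application of a well-conditioned pseudodifferential Hessian. For rough symbols, the migrated image is already an optimal trial function, and it is worth almost as many random ones as there are grid points. For smoother symbols it can be improved by a perturbation of relative size below $N^{-1/2}$. The perturbation is most effective when its packets are placed at random.

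The results count applications of $H$, assumed exact, in a complex Hermitian model. The fit is a convex program for which we have given neither a fast algorithm nor numerical tests. Hessians with a numerical nullspace are not covered. The optimal exponents for two or more adaptively chosen trial functions remain open.

## References

[1] L. Demanet, P.-D. Létourneau, N. Boumal, H. Calandra, J. Chiu, S. Snelson, Matrix probing: a randomized preconditioner for the wave-equation Hessian, arXiv:1101.3615.

[2] J. Chiu, L. Demanet, Matrix probing and its conditioning, arXiv:1102.5689.

[3] J. Claerbout, D. Nichols, Spectral preconditioning, Stanford Exploration Project Report 82 (1994).

[4] A. Guitton, Amplitude and kinematic corrections of migrated images for nonunitary imaging operators, *Geophysics* 69 (2004).

[5] W. Symes, Approximate linearized inversion by optimal scaling of prestack depth migration, *Geophysics* 73 (2008).

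[6] R. Nammour, W. Symes, Approximate constant density acoustic inverse scattering using dip-dependent scaling, *SEG Expanded Abstracts* (2009).

[7] F. Herrmann, P. Moghaddam, C. Stolk, Sparsity- and continuity-promoting seismic image recovery with curvelet frames, *Appl. Comput. Harmon. Anal.* 24 (2008).

[8] G. Pfander, D. Walnut, Measurement of time-variant linear channels, *IEEE Trans. Inform. Theory* 52 (2006).

[9] D. Halikias, A. Townsend, Structured matrix recovery from matrix-vector products, arXiv:2212.09841.

[10] N. Amsel, P. Avi, T. Chen, F. Duman Keles, C. Hegde, C. Musco, C. Musco, D. Persson, Query efficient structured matrix learning, arXiv:2507.19290.

[11] E. Gallmeier, S. Otto, Efficient approximation of structured linear operators using randomized one-sided queries, arXiv:2610.07513.

[12] M. Hu, N. Alger, R. Nammour, O. Ghattas, Accelerating seismic inversion and uncertainty quantification with efficient high-rank Hessian approximations, arXiv:2507.10804.

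[13] A. Nemirovsky, Information-based complexity of linear operator equations, *J. Complexity* 8 (1992).

[14] M. Dereziński, E. Epperly, R. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842.

[15] P. Hoeher, F. Tufvesson, Channel estimation with superimposed pilot sequence, *Proc. IEEE GLOBECOM* (1999).

[16] G. Folland, *Harmonic Analysis in Phase Space*, Princeton University Press, 1989.
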